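\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\dd}{{\rm d}}

\title{Point Source Identification with Too Many Sources:\\ The Optimal H\"older Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Cauchy data for the Poisson equation are fitted with more point sources than are present, one source may split into a cluster. In this work, we ask how well a cluster of $k$ positive sources in $\R^d$ can imitate a single one. We identify the optimal H\"older exponent $1/\kappa$ for the recovered locations, and prove that in the worst case $\kappa$ has order $k^{2/d}$ in every even dimension. Equivalently, the least number of positive masses that reproduce the multipole moments of one mass up to order $t$ has order $t^{d/2}$, whereas counting equations and spherical designs both suggest $t^{d-1}$. In odd dimensions the number lies between the orders $t^{(d-1)/2}$ and $t^{(d+1)/2}$. The main step shows that any $k$ nonzero points in $\R^{2m}$ admit a harmonic polynomial of degree $O(k^{1/m})$ that vanishes at the origin and is nonnegative, and not identically zero, on the points.\\
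\textbf{Key words:} point source identification, overfitting, H\"older stability, harmonic polynomial, positive cubature
\end{abstract}

\section{Introduction}\label{sec:intro}

Recovering concentrated sources from boundary measurements is a classical inverse problem of potential theory, with uses in gravimetry and pollution monitoring. We work with the following model. In a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, let
\begin{equation}\label{eqn:problem}
-\Delta u=F^*:=\sum_{j=1}^Mc_j^*\delta_{x_j^*}.
\end{equation}
The task is to find $F^*$ from the Cauchy data $(f,g)=(u,\partial_\nu u)|_{\partial\Omega}$, which are known up to an error $\delta$ in $L^2(\partial\Omega)$.

The problem is well understood when $M$ is known. El Badia and Ha-Duong \cite{EH00} gave an algebraic reconstruction method, and stability estimates can be found in \cite{Ves92,EE12,RZ19}. For two separated configurations of equal size, L\"u and Wang \cite{LW26} recently obtained Lipschitz estimates in a parabolic setting. Qiu and Yu \cite{QY25} bound the transport cost between positive configurations of different sizes, with a constant that blows up when any two distinct points of their union approach each other.

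In practice $M$ has to be estimated. Hu, Jin and Zhou \cite{HJZ24} fit $\widehat M$ fundamental solutions and a neural network by minimizing a least-squares loss $L$. They bound the Hausdorff distance between the fitted and exact locations by $CL^{1/(2\max(M,\widehat M))}$, provided that both configurations are separated. They also observe numerically that for $\widehat M>M$ a source splits into several with nearly the correct combined effect, and they recommend erring on the side of too many sources. However, if $\widehat M>M$, the Hausdorff distance can tend to zero only if two fitted sources collide. Thus estimates that require separation give no convergence rate in the recommended regime.

In this work, we study the rate in this regime for positive sources. The question is how well a cluster of $k=\widehat M-M+1$ positive sources can imitate a single one. We make three contributions. First, we show that the location error is at most $CL^{1/(2\kappa)}$, where $\kappa$ is the first degree at which the cluster cannot have the mean value property for harmonic polynomials. This exponent is optimal, while the total intensity and the centroid of each cluster are Lipschitz stable (Theorem \ref{thm:stab}). Second, as our main result, we prove that the worst value $\kappa_d(k)$ of $\kappa$ over all positive intensities satisfies
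\begin{equation}\label{eqn:intro}
C_d^{-1}k^{1/\lceil d/2\rceil}\le\kappa_d(k)\le C_dk^{1/\lfloor d/2\rfloor};
\end{equation}
see Theorem \ref{thm:main}. So the order is $k^{2/d}$ for even $d$. The usual test functions, polynomials in one complex variable, give only $\kappa_d(k)\le k$, and comparing the numbers of unknowns and equations predicts $k^{1/(d-1)}$. By \eqref{eqn:intro}, neither is the true order in any dimension $d\ge4$. Third, if the intensities lie in $[b,B]$ and $k\ge B/b$, then $\kappa$ has order $(B/b)^{1/(d-1)}$ in every dimension (Proposition \ref{prop:weights}). We do not close the gap in \eqref{eqn:intro} for odd $d$.

We next place these results among related ones. Slow rates caused by overfitting are familiar for finite mixtures \cite{Chen95}. Ho and Nguyen \cite{HN16} showed that for Gaussian mixtures the heat equation ties the rate to the solvability of a polynomial system, and the rescaling argument for Theorem \ref{thm:stab} follows their idea. If the cluster lies on a sphere centered at the source, our system defines a weighted spherical design. Then order $t^{d-1}$ nodes are necessary \cite{DGS77} and sufficient \cite{BRV13} for degree $t$; see Korevaar and Meyers \cite{KM93} for the electrostatic interpretation. Designs on a sphere for a single harmonic degree are studied in \cite{BOT13,HNTW26}. For free nodes with arbitrary positive weights we know of no earlier bounds beyond $t+1$ and $O(t^{d-1})$. Our construction rests on \'Asgeirsson's mean value identity \cite{Asg37}. Our lower bound on the number of nodes uses the polynomial method, and its ingredients are credited in Section \ref{ssec:lower}.

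The paper proceeds as follows. Section \ref{sec:model} sets up the model, and Section \ref{sec:error} contains the analysis. Section \ref{sec:examples} discusses examples, and Section \ref{sec:concl} lists open questions. Two algebraic lemmas are proved in the appendix. Constants $C$ may change from line to line, and $C_d$, $C_m$ depend only on the dimension.

\section{The overfitted model}\label{sec:model}

\subsection{Singularity enriched loss}
Let $\Phi$ be the fundamental solution of $-\Delta$, and write $u=\Phi*F^*+v^*$, where $v^*\in H^2(\Omega)$ is harmonic. For a fitted source $F=\sum_ic_i\delta_{x_i}$ and a regular part $v\in H^2(\Omega)$, e.g., a smooth neural network, the population loss of \cite{HJZ24} is
\begin{equation*}
L(v,F)=\|\Delta v\|_{L^2(\Omega)}^2+\sigma_d\|v+\Phi*F-f\|_{L^2(\partial\Omega)}^2+\sigma_n\|\partial_\nu(v+\Phi*F)-g\|_{L^2(\partial\Omega)}^2,
\end{equation*}
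with fixed weights $\sigma_d,\sigma_n>0$. Green's formula applied to $v+\Phi*F-u$ gives, for every harmonic polynomial $h$,
\begin{equation}\label{eqn:gap}
\Big|\int h\,\dd(F-F^*)\Big|\le C\|h\|_{C^1(\overline\Omega)}L(v,F)^{\frac12}.
\end{equation}

Fix $0<b\le B$, $\gamma,\rho>0$ and $\widehat M\ge M\geq1$, and let $\Omega_\gamma=\{x\in\Omega:{\rm dist}(x,\partial\Omega)\ge\gamma\}$. We suppose that the interior of $\Omega_\gamma$ contains $M$ points at mutual distance at least $\rho$.

\begin{assumption}\label{ass:main}
The exact source has $M$ locations, at mutual distance at least $\rho$. The fitted source has between $1$ and $\widehat M$ terms. All locations lie in $\Omega_\gamma$, and all intensities lie in $[b,B]$.
\end{assumption}

No separation is imposed on the fitted locations. We write $d_H(F,F^*)$ for the Hausdorff distance between the supports.

\subsection{Mean value rules}
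Let $\Hh_t$ be the space of real harmonic polynomials on $\R^d$ of degree at most $t$.

\begin{definition}\label{def:rule}
A rule of degree $t$ is a finitely supported probability measure $\mu\ne\delta_0$ on $\R^d$ such that $\int h\,\dd\mu=h(0)$ for all $h\in\Hh_t$. The least number of nodes of such a rule is $N_d(t)$. For $k\ge1$ and $\beta\in[0,1]$, we denote by $\kappa_d(k,\beta)$ the least $t\ge1$ for which there is no rule of degree $t$ with at most $k$ nodes and all weights at least $\beta$. We set $\kappa_d(k)=\kappa_d(k,0)$.
\end{definition}

By the multipole expansion, $\mu$ has degree $t$ if and only if $\Phi*\mu-\Phi=O(|x|^{1-d-t})$ at infinity. We have $\kappa_d(k,\beta)\le\kappa_d(k)$, with equality for all sufficiently small $\beta$. An orthogonal projection that does not send all nodes to $0$ maps a rule to a rule, so
\begin{equation}\label{eqn:mono}
N_d(t)\le N_{d+1}(t).
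\end{equation}

Given a finite subset of $\R^d$, a generic orthogonal projection onto a plane, identified with $\CC$, is injective on it. Lagrange interpolation then shows that harmonic polynomials of degree $k$ take arbitrary values on any $k+1$ points. Applying this to the nodes and the origin gives $\kappa_d(k)\le k$. For $d=2$ the $k$th roots of unity show that $\kappa_2(k)=k$.

\section{Error analysis}\label{sec:error}
We first reduce the stability question to the numbers $\kappa_d(k,\beta)$, and then estimate these from both sides.

\subsection{Conditional stability}
We need test functions that isolate one cluster. Below $\|\cdot\|$ is any fixed norm on polynomials.

\begin{lemma}\label{lem:hermite}
For each $n$ there are $n'$ and $C$ with the following property. For every $F^*$ as in Assumption \ref{ass:main}, every $j$ and every $H\in\Hh_n$, there is an $h\in\Hh_{n'}$ with $\|h\|\le C\|H\|$ whose Taylor polynomial of order $n$ is $H(\cdot-x_j^*)$ at $x_j^*$ and zero at the other exact locations.
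\end{lemma}
\begin{proof}
A function harmonic near a finite union of disjoint closed balls is a uniform limit there of harmonic polynomials \cite[Section 2.6]{AG01}. Hence the linear map that sends a harmonic polynomial to its $M$ Taylor polynomials has dense range in the finite-dimensional space $\Hh_n^M$. It is therefore onto, already on some $\Hh_{n'}$. This persists, with a bounded right inverse, under small changes of the locations, and the locations range over a compact set.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $k=\widehat M-M+1$ and $\kappa=\kappa_d(k,b/B)$. There are $C,\epsilon_0>0$, depending only on $\Omega,\gamma,\rho,b,B,\widehat M,\sigma_d,\sigma_n$, such that under Assumption \ref{ass:main}, if $\epsilon:=L(v,F)^{1/2}\le\epsilon_0$, then
\begin{equation}\label{eqn:holder}
d_H(F,F^*)\le C\epsilon^{\frac1\kappa}.
\end{equation}
Moreover, with $I_j=\{i:|x_i-x_j^*|<\rho/2\}$,
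\begin{equation}\label{eqn:lip}
\Big|\sum_{i\in I_j}c_i-c_j^*\Big|+\Big|\sum_{i\in I_j}c_i(x_i-x_j^*)\Big|\le C\epsilon,\qquad j=1,\ldots,M.
\end{equation}
The exponent $1/\kappa$ in \eqref{eqn:holder} cannot be increased.
\end{theorem}
\begin{proof}
Let $r=d_H(F,F^*)$. Along any sequence with $\epsilon\to0$, every limit pair satisfies $F=F^*$, by \eqref{eqn:gap} and harmonic interpolation. Since the intensities are at least $b$, compactness shows that $r\to0$ and $\sum_{I_j}c_i-c_j^*\to0$, uniformly as $\epsilon\to0$. For small $\epsilon_0$ the sets $I_j$ are therefore nonempty and partition the fitted sources. Thus $|I_j|\le k$ and $r=\max_j\max_{i\in I_j}|x_i-x_j^*|$. Lemma \ref{lem:hermite}, Taylor's formula and \eqref{eqn:gap} yield
\begin{equation}\label{eqn:local}
\Big|\sum_{i\in I_j}c_iH(x_i-x_j^*)-c_j^*H(0)\Big|\le C\|H\|(\epsilon+r^{\kappa+1}),\qquad H\in\Hh_\kappa.
\end{equation}

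If \eqref{eqn:holder} fails for all $C$ and $\epsilon_0$, there is a sequence with $0<r\to0$ and $\epsilon=o(r^\kappa)$. Choose $j$ at which the maximum defining $r$ is attained. Along a subsequence,
\[
\frac1{c_j^*}\sum_{i\in I_j}c_i\delta_{(x_i-x_j^*)/r}\to\mu,
\]
where $\mu$ is a probability measure with at most $k$ nodes, weights at least $b/B$, and a node on the unit sphere. Take $H$ in \eqref{eqn:local} homogeneous of degree $n\in[1,\kappa]$ and divide by $r^n$. In the limit $\int H\dd\mu=0$. So $\mu$ is a rule of degree $\kappa$, contrary to Definition \ref{def:rule}. This proves \eqref{eqn:holder}. Now $r^{\kappa+1}\le C\epsilon$, and \eqref{eqn:local} with affine $H$ gives \eqref{eqn:lip}.

For optimality, take a rule $\sum_ia_i\delta_{y_i}$ of degree $\kappa-1$ with at most $k$ nodes and $a_i\ge b/B$; if $\kappa=1$, take any $\delta_y$ with $y\neq0$. Choose $F^*$ with $c_1^*=B$ and $x_1^*$ interior to $\Omega_\gamma$. Let $F_\tau$ be obtained from $F^*$ by replacing $B\delta_{x_1^*}$ with $B\sum_ia_i\delta_{x_1^*+\tau y_i}$. For small $\tau>0$ it is admissible, and $d_H(F_\tau,F^*)=\tau\max_i|y_i|$. For $x\in\partial\Omega$, the functions $\Phi(x-x_1^*-y)$ and $\nabla\Phi(x-x_1^*-y)$ are harmonic in $|y|<\gamma$, so the rule is exact on their Taylor polynomials of degree $\kappa-1$. Hence $L(v^*,F_\tau)^{1/2}\le C\tau^\kappa$.
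\end{proof}

Let $L^\delta$ be the loss with noisy data. Since $L\le2L^\delta+C\delta^2$, every admissible fit with $L^\delta\le C\delta^2$ has location error $O(\delta^{1/\kappa})$. Conversely, for $\tau$ a small multiple of $\delta^{1/\kappa}$, the Cauchy data of $\Phi*F_\tau+v^*$ are possible noisy data, and $(v^*,F_\tau)$ fits them exactly. So this rate is attained by global minimizers.

\subsection{Rules with few nodes}\label{ssec:upper}
Write $\R^{2m}=\R^m\times\R^m$, $m\ge2$, and let $\langle\cdot\rangle$ denote the average over $\omega\in S^{m-1}$. For a real polynomial $p$ on $\R^m$, $y\in\R^m$ and $\tau>0$, put
\[
S_{y,\tau}(p)=\langle p(y+{\rm i}\tau\omega)\rangle=\sum_{j\ge0}\frac{(-1)^j\tau^{2j}}{\Delta^j(|\cdot|^{2j})}\Delta^jp(y)\in\R,
\]
where the second equality is Pizzetti's formula. If $h(y,z)$ is a harmonic polynomial on $\R^{2m}$, then $\Delta_z^jh=(-\Delta_y)^jh$, and Pizzetti's formula in $z$ gives \'Asgeirsson's identity
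\begin{equation}\label{eqn:asg}
\langle h(y,\tau\omega)\rangle=S_{y,\tau}(h(\cdot,0)).
\end{equation}
We call a combination of at most $N$ functionals $S_{y,\tau}$ with positive coefficients a \emph{sum of $N$ spheres}. The plan is to find a sum of $O(t)$ spheres that positive masses on $\R^m\times\{0\}$ can cancel up to degree $t$. We begin with one degree at a time.

\begin{lemma}\label{lem:spheres}
For every even $n\ge2$ there is a sum $T_n$ of $C_m$ spheres such that $T_n(p)<0$ for every nonzero, nonnegative, homogeneous polynomial $p$ of degree $n$.
\end{lemma}
\begin{proof}
If $n\equiv2\pmod4$, then $S_{0,1}(p)=-\langle p\rangle$. So let $4$ divide $n$. For real $|\eta|<1$, the sphere $\eta+S^{m-1}$ has the polar equation $R(\omega)=\eta\cdot\omega+s$, where $s=(1-\eta\cdot\eta+(\eta\cdot\omega)^2)^{1/2}$, and the area element $s^{-1}R^{m-1}\dd\omega$. Hence
\[
\langle p(\eta+\omega)\rangle=\langle p(\omega)s^{-1}R^{n+m-1}\rangle.
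\]
Both sides are holomorphic in $\eta\in\CC^m$ for $|\eta|<1/2$, so the identity holds there. For fixed $y$ and $\eta=-{\rm i}y/n$, it gives $S_{y/n,1}(p)=\langle pK_{n,y}\rangle$, where $K_{n,y}={\rm Re}(s^{-1}R^{n+m-1})\to\cos(y\cdot\omega)$ uniformly in $\omega$ as $n\to\infty$.

The average of $\cos(y\cdot\omega)$ over a sphere $|y|={\rm const}$ is independent of $\omega$, and is a positive multiple of the Bessel function $J_{m/2-1}(|y|)$. It is negative for some radius. A Riemann sum gives finitely many points $y_i$ and weights $a_i>0$, independent of $n$, with $\sum_ia_i\cos(y_i\cdot\omega)<0$ on $S^{m-1}$. Thus $T_n=\sum_ia_iS_{y_i/n,1}$ works for all large $n$.

For each of the finitely many remaining $n$, any finite sum of spheres will do. By the series above, $\Pi(y,z)=S_{y,|z|}(|\cdot|^n)$ is a nonzero harmonic polynomial that vanishes at the origin. So $\Pi(y,z)<0$ at some point with $z\ne0$. The average of $S_{\tilde y,|z|}$ over $|\tilde y|=|y|$ is rotation invariant, and hence equals $\Pi(y,z)\langle p\rangle$ on homogeneous $p$ of degree $n$. The nonnegative such $p$ with $\langle p\rangle=1$ form a compact set, so a fine Riemann sum for this average serves as $T_n$.
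\end{proof}

\begin{proposition}\label{prop:upper}
For $m\ge2$ and $t\ge1$, we have $N_{2m}(t)\le C_mt^m$.
\end{proposition}
\begin{proof}
We may take $t$ even. Let $V_n$ be the space of real polynomials on $\R^m$ of degree at most $n$ that vanish at $0$, and let $V_n^+$ be the compact set of its nonnegative elements of norm one. For even $n$ we construct a sum $\Lambda_n$ of $C_mn$ spheres that is negative on $V_n^+$, starting with $\Lambda_0=0$.

For $p\in V_n^+$, the homogeneous part $p_n$ of degree $n$ is nonnegative, so $T_n(p_n)\le0$. Equality forces $p_n=0$. In that case $p\in V_{n-2}^+$, because a nonnegative polynomial has even degree, and so $\Lambda_{n-2}(p)<0$. By compactness, $\Lambda_{n-2}(p)+\lambda T_n(p_n)<0$ on $V_n^+$ for some large $\lambda$. Since $R^{-n}p(R\,\cdot)\to p_n$ uniformly on $V_n^+$ as $R\to\infty$, the functional
\[
\Lambda_n(p)=\Lambda_{n-2}(p)+\lambda R^{-n}T_n(p(R\,\cdot))
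\]
is negative on $V_n^+$ for large $R$. It has the required form, as $S_{y,\tau}(p(R\,\cdot))=S_{Ry,R\tau}(p)$.

The functionals on $V_t$ that are nonnegative on $V_t^+$ form the closure of the convex cone generated by point evaluations. The functional $-\Lambda_t$ is interior to this closure, and hence belongs to the cone itself. By Carath\'eodory's theorem,
\[
\Lambda_t(p)+\sum_ia_ip(y_i)=0\quad\text{for all }p\in V_t,
\]
with $a_i>0$ and at most $\dim V_t\le C_mt^m$ points $y_i$. By \eqref{eqn:asg}, we obtain a positive measure that annihilates every $h\in\Hh_t$ with $h(0)=0$. It consists of the masses $a_i$ at $(y_i,0)$ and of uniform measures on at most $C_mt$ spheres $\{y\}\times\tau S^{m-1}$. The polynomials of degree at most $t$ on such a sphere form a space of dimension at most $C_mt^{m-1}$. Carath\'eodory's theorem thus replaces each uniform measure by that many positive masses. After normalization we have a rule with at most $C_mt^m$ nodes.
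\end{proof}

\subsection{Nonnegative harmonic test functions}\label{ssec:lower}
The following theorem shows that Proposition \ref{prop:upper} is optimal. Nothing is assumed about the geometry of the points.

\begin{theorem}\label{thm:test}
For every nonempty finite set $X\subset\R^{2m}\setminus\{0\}$ there is a harmonic polynomial $h$ of degree at most $C_m|X|^{1/m}$ such that $h(0)=0$, $h\ge0$ on $X$, and $h>0$ at some point of $X$.
\end{theorem}

The classical bound for designs uses squares, but the square of a real harmonic polynomial is in general not harmonic. Instead we map $X$ to $\CC^m$ by a linear map $\pi$ under which all holomorphic polynomials pull back to harmonic ones. We find a variety $Z$ in which part of $\pi(X)$ is dense up to high degree, and lift $Z$ to a variety $W\subset\CC^{2m}$. A trace formula then turns a squared modulus on $X\cap W$ into a holomorphic polynomial.

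We use two algebraic lemmas, proved in Appendix \ref{app:tech}. The first is in the spirit of the polynomial method on varieties (cf. \cite{Wal19}), and its proof uses $L^2$ estimates in the manner introduced by Bombieri \cite{Bom70}.

\begin{lemma}\label{lem:dense}
Let $s\ge1$ be an integer, $K\subset\CC$ a field, and $Y\subset K^m$ a nonempty finite set. There are an integer $1\le n\le C(m,s)|Y|^{1/m}$, polynomials $\q=(q_1,\ldots,q_l)$, $1\le l\le m$, over $K$ of degree at most $n$ that vanish on $Y$, and a point $y_0\in Y$ at which $\dd\q$ has rank $l$, with the following property. If $Z\subset\CC^m$ is the irreducible component of $\{\q=0\}$ through $y_0$, then every polynomial of degree at most $sn$ that vanishes on $Y\cap Z$ vanishes on $Z$.
\end{lemma}

The second is the classical B\'ezoutian trace formula (cf. \cite{SS75}), with a degree bound. For an affine variety $W$, let $W_\infty$ be the cone over its points at infinity, including $0$. It has the same dimension as $W$.

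\begin{lemma}\label{lem:trace}
Let $\pi:\CC^N\to\CC^m$ be linear, and let $\q=(q_1,\ldots,q_l)$ have degree at most $n$ on $\CC^m$. Let $W\subset\CC^N$ be an irreducible variety of dimension $m-l$ with $\q\circ\pi=0$ on $W$ and $W_\infty\cap\ker\pi=\{0\}$. Choose generic linear coordinates $y=(y',y'')\in\CC^{m-l}\times\CC^l$, and put $J=\det(\partial\q/\partial y'')$. There are integers $e(\xi)\ge1$, $\xi\in W$, such that for each polynomial $\phi$ on $\CC^N$, some polynomial $\mathsf T\phi$ on $\CC^m$ of degree at most $\deg\phi+mn$ satisfies
\[
\mathsf T\phi(y)=J(y)\sum_{\xi\in W,\ \pi\xi=y}e(\xi)\phi(\xi)\qquad\text{whenever }\q(y)=0.
\]
\end{lemma}

Since the coordinates are generic, we may require $J\ne0$ at any given point where $\dd\q$ has rank $l$.

Now fix $X$. Use coordinates $(z,w)\in\CC^m\times\CC^m$ on $\CC^{2m}$, and identify $\R^{2m}$ with the set of \emph{real points} $\{w=\bar z\}$. Then $\Delta=4\sum_j\partial_{z_j}\partial_{w_j}$, and the cone $Q=\{z\cdot w=0\}$ has no real point except $0$. For a complex skew-symmetric matrix $A$, let
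\[
y=\pi(z,w)=z+Aw.
\]
For every polynomial $p$ on $\CC^m$, we have $\Delta(p\circ\pi)=4\sum_{i,j}A_{ij}(\partial_i\partial_jp)\circ\pi=0$. Also $\ker\pi\subset Q$, so $\pi$ is injective on real points.

We choose $A$ generic in the following sense. Let $K_0\subset\CC$ be the algebraic closure of the countable field generated by the $(z,w)$-coordinates of the points of $X$. Take the entries $A_{ij}$, $i<j$, algebraically independent over $K_0$, and let $K\subset\CC$ be the algebraic closure of $K_0(A)$.

\begin{lemma}\label{lem:generic}
If $S\subset\CC^{2m}$ is an algebraic set defined over $K_0$, then $(S\cap\ker\pi)\setminus\{0\}$ has dimension at most $\dim(S\cap Q)-m+1$, and is empty if this number is negative.
\end{lemma}
\begin{proof}
For $(z,w)\ne0$, the skew-symmetric $A'$ with $z+A'w=0$ form either the empty set or an affine space of codimension $m-1$. So the set of pairs $((z,w),A')$ with $(z,w)\in(S\cap Q)\setminus\{0\}$ and $z+A'w=0$ has dimension at most $\dim(S\cap Q)+\binom m2-m+1$. Its fiber over $A'$ obeys the stated bound for all $A'$ outside a proper algebraic subset defined over $K_0$. No such subset contains $A$.
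\end{proof}

Apply Lemma \ref{lem:dense} to $Y=\pi(X)\subset K^m$ with $s=m+40$. This gives $n\le C_m|X|^{1/m}$, $\q$ and $Z$, where $r:=\dim Z=m-l\le m-1$. The key step is to lift $Z$. We differentiate its equations with respect to the projection, a device that goes back to Kronecker (see \cite{GLS01}). For a related lifting of curves from generic projections, see \cite{HKM25}. Here only skew-symmetric variations are available, and $Z$ is known only through finitely many of its points.

\begin{lemma}\label{lem:lift}
There is an irreducible variety $W\subset\CC^{2m}$ of dimension $r$ with $\pi(W)\subset Z$ such that
\begin{enumerate}
\item[{\rm(i)}] $W$ contains a point $x_0\in X$ for which $\dd\q(\pi x_0)$ has rank $l$;
\item[{\rm(ii)}] $W\cap\pi^{-1}(\pi x)\subset\{x\}$ for every $x\in X$;
\item[{\rm(iii)}] $W_\infty\cap\ker\pi=\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $r=0$, take $W=\{x_0\}$, where $x_0\in X$ and $\pi x_0=y_0$. Let $r\ge1$, and hence $m\geq2$. Put $X'=X\cap\pi^{-1}(Z)$, and let $I(Z)\subset K[y]$ be the prime ideal of $Z$.

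\emph{Step 1: equations for $w$.} The derivations $\partial/\partial A_{ij}$ of $K_0(A)$ extend to $K$, and their common kernel is $K_0$. Let $\mathsf D_{ij}$ be their extensions to $K[z,w]=K[y,w]$ that annihilate $z$ and $w$. If a polynomial $G$ vanishes at a point of $X$, so does $\mathsf D_{ij}G$, because the point has $(z,w)$-coordinates in $K_0$. We have $\mathsf D_{ij}y_i=w_j$ and $\mathsf D_{ij}y_j=-w_i$, and the other components of $y$ are annihilated. Hence $\mathsf D_{ij}$ does not raise the degree in $y$, and raises the degree in $w$ by at most one.

Let $J_0\notin I(Z)$ be an $l\times l$ minor of $\dd\q$. After renumbering the coordinates, $a:=\partial q_1/\partial y_1\notin I(Z)$. The polynomials
\[
E_j:=\mathsf D_{1j}q_1=a(y)w_j-\frac{\partial q_1}{\partial y_j}(y)w_1+b_j(y),\qquad j=2,\ldots,m,
\]
vanish on $X$, and $\deg b_j\le n$. They express $w_2,\ldots,w_m$ in terms of $y$ and $w_1$.

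To deal with $w_1$, call $P\in K[y,w_1]$ a \emph{relation of type $(\alpha,\sigma)$} if it vanishes on $X'$, has degree $\alpha$ in $w_1$ and degree at most $\sigma n$ in $y$, and its coefficient $p(y)$ of $w_1^\alpha$ is not in $I(Z)$. By Lemma \ref{lem:dense}, there is no relation of type $(0,38)$. Let $P$ be a relation of type $(1,12)$ if there is one, and otherwise one of type $(2,3)$. If neither exists, put $P=0$ and $p=1$. Set $\chi=J_0ap\notin I(Z)$, and let $\mathfrak d$ be the ideal of $K[y,w][1/\chi]$ generated by $I(Z)$, $E_2,\ldots,E_m$ and $P$.

\emph{Step 2: $\mathfrak d$ is stable under each $\mathsf D=\mathsf D_{ij}$.} Let $G$ be the image under $\mathsf D$ of one of $q_1,\ldots,q_l,E_2,\ldots,E_m,P$. It vanishes on $X'$. If $G$ has degree $\nu$ in $w$, then modulo the $E_j$, the polynomial $a^\nu G$ equals some $G'\in K[y,w_1]$ of degree at most $\nu$ in $w_1$, and the degree in $y$ increases by at most $\nu n$. There are three cases.
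\begin{itemize}
\item If $P=0$, then $\nu\le2$, and $G'':=G'$ has degree at most $3n$ in $y$.
\item If $P$ has type $(2,3)$, then $\nu\le3$ and $G'$ has degree at most $6n$ in $y$. The remainder $G''$ of $p^2G'$ on division by $P$ has degree at most $1$ in $w_1$ and at most $12n$ in $y$.
\item If $P$ has type $(1,12)$, then $\nu\le2$ and $G'$ has degree at most $14n$ in $y$. The remainder $G''$ of $p^2G'$ is free of $w_1$ and has degree at most $38n$ in $y$.
\end{itemize}
In each case $G''$ vanishes on $X'$. If one of its coefficients as a polynomial in $w_1$ were outside $I(Z)$, deleting the terms with coefficients in $I(Z)$ would leave a relation of a type that has been excluded. So all coefficients lie in $I(Z)$, and $G\in\mathfrak d$. Since $J_0$ is invertible, the Jacobian criterion shows that the $q_i$, the $E_j$ and $P$ generate $\mathfrak d$ locally at every maximal ideal containing $\mathfrak d$. Hence $\mathsf D\mathfrak d\subset\mathfrak d$.

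\emph{Step 3: descent to $K_0$.} Consider the elements of $\mathfrak d\cap K[z,w]$ up to a given degree, and take the reduced row echelon basis of this space with respect to the monomials in $(z,w)$. Applying $\mathsf D_{ij}$ to a basis element gives an element of the same space with no pivot monomial, that is, zero. So the basis has coefficients in $K_0$. Therefore the zero set $V$ of $\mathfrak d\cap K[z,w]$ is defined over $K_0$. So are its irreducible components, since $K_0$ is algebraically closed.

\emph{Step 4: choice of $W$.} The set $V$ is the closure of
\[
V^\circ=\{(y,w):y\in Z,\ \chi(y)\ne0,\ E_2=\cdots=E_m=P=0\}.
\]
If $P\ne0$, then $V$ has at most two components, all of dimension $r$. If $P=0$, then $V$ is irreducible of dimension $r+1$, and the fibers of $\pi$ on $V^\circ$ are lines. There are at least three points of $X'$ with $\chi\ne0$. Otherwise the product of $\chi$ and two suitable affine functions would vanish on $Y\cap Z$ but not on $Z$, although its degree is at most $(m+13)n+2\le sn$. These points lie in $V^\circ$, so some component $W$ of $V$ contains two of them. Call one of the two $x_0$. Then (i) holds.

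For any $x\in X$, the irreducible variety $W-x$ contains a nonzero real point, so it is not contained in $Q$. By Lemma \ref{lem:generic}, the set $(W\cap\pi^{-1}(\pi x))\setminus\{x\}$ has dimension at most $\dim W-m$. If $P=0$, then $\dim W=r+1\le m$ and this set is finite, which contradicts the existence of a line through $x_0$ in the fiber. Hence $P\ne0$ and $\dim W=r<m$, and (ii) follows. Finally, Lemma \ref{lem:generic} shows that the cone $W_\infty\cap\ker\pi$ is finite, which is (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Apply Lemma \ref{lem:trace} to $W$, with coordinates for which $J(\pi x_0)\ne0$. Since $\pi x_0\ne0$, there is a linear form $\ell$ on $\CC^m$ with $\ell(\pi x_0)\ne0$. Let $\phi\in\CC[z,w]$ be the polynomial, of degree at most $mn$, that equals the complex conjugate of $(\ell J)\circ\pi$ at real points. On $\R^{2m}$ define
\[
h={\rm Re}\,\big((\ell\cdot\mathsf T\phi)\circ\pi\big).
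\]
This is a harmonic polynomial of degree at most $2mn+1\le C_m|X|^{1/m}$, and $h(0)=0$. For $x\in X$ we have $\q(\pi x)=0$. So Lemma \ref{lem:trace} and Lemma \ref{lem:lift}(ii) give
\[
h(x)=e(x)|\ell(\pi x)J(\pi x)|^2\quad\text{if }x\in W,\qquad h(x)=0\quad\text{if }x\notin W.
\]
In particular, $h\ge0$ on $X$ and $h(x_0)>0$.
\end{proof}

\subsection{Growth of the exponent}
We can now combine the two bounds into the main result.

\begin{theorem}\label{thm:main}
For all $d\ge2$ and $t,k\ge1$,
\[
C_d^{-1}t^{\lfloor d/2\rfloor}\le N_d(t)\le C_dt^{\lceil d/2\rceil}
\quad\text{and}\quad
C_d^{-1}k^{1/\lceil d/2\rceil}\le\kappa_d(k)\le C_dk^{1/\lfloor d/2\rfloor}.
\]
In particular, for even $d$ the best exponent in \eqref{eqn:holder} that is valid for all $0<b\le B$ has order $(\widehat M-M+1)^{-2/d}$.
\end{theorem}
\begin{proof}
Let $\mu$ be a rule of degree $t$ in $\R^{2m}$, and let $X$ be its set of nonzero nodes. The polynomial of Theorem \ref{thm:test} satisfies $\int h\,\dd\mu>0=h(0)$. Hence $t<\deg h\le C_m|X|^{1/m}$. Together with Proposition \ref{prop:upper} and $N_2(t)=t+1$, this proves the bounds on $N_d$ for even $d$. Odd $d$ follows from \eqref{eqn:mono}. The bounds on $\kappa=\kappa_d(k)$ follow from $N_d(\kappa-1)\le k<N_d(\kappa)$. The last assertion follows from Theorem \ref{thm:stab}, since $\kappa_d(k,\beta)\le\kappa_d(k)$ with equality for small $\beta$.
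\end{proof}

The rules of Proposition \ref{prop:upper} have very unequal weights. A lower bound on the weights brings back the exponent of spherical designs, in odd dimensions as well. The proof adapts the usual reproducing kernel bound for cubature weights.

\begin{proposition}\label{prop:weights}
For $d\ge2$, $k\ge1$ and $0<\beta\le1$,
\[
C_d^{-1}\min(k,\beta^{-1})^{\frac1{d-1}}\le\kappa_d(k,\beta)\le C_d\beta^{-\frac1{d-1}}.
\]
\end{proposition}
\begin{proof}
Take a rule of degree $t$ with weights at least $\beta$. After a dilation, its nodes lie in the closed unit ball and one node $y$ lies on the unit sphere. Let $D\ge C_d^{-1}t^{d-1}$ be the dimension of the polynomials of degree at most $t/2$ on the sphere, and let $p$ be their reproducing kernel at $y$ for the normalized surface measure. Then $p(y)=\|p\|_{L^2}^2=D$. The harmonic extension $h$ of $p^2$ lies in $\Hh_t$ and is nonnegative in the ball. Thus $\beta D^2=\beta h(y)\le h(0)=D$, which gives the upper bound.

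By \cite{BRV13}, for every $N\ge C_dt^{d-1}$ there are $N$ points of $S^{d-1}$ that form, with equal weights, a rule of degree $t$. Taking $N=\min(k,\lfloor1/\beta\rfloor)$ and $t=\kappa_d(k,\beta)$, we conclude that $N<C_d\kappa_d(k,\beta)^{d-1}$.
\end{proof}

\section{Examples and discussions}\label{sec:examples}
The first example is the experiment that prompted our question.

\begin{example}
Let $d=2$, $M=4$, $\widehat M=5$ and $B\ge2b$.
\end{example}
Here $\kappa=2$. The individual locations have error $O(L^{1/4})$, which is optimal, while merging each cluster gives error $O(L^{1/2})$. In \cite[Table 2]{HJZ24}, with $10\%$ noise, a source of intensity $4$ at $(0.5,-0.5)$ is fitted by intensities $1.826$ and $2.051$ at $(0.561,-0.471)$ and $(0.460,-0.542)$. These points are at distances $0.068$ and $0.058$ from the source, whereas their weighted centroid is at distance $0.011$. This is consistent with \eqref{eqn:holder} and \eqref{eqn:lip}.

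\begin{example}
Let $2\le k\le d$. Then $\kappa_d(k)=2$.
\end{example}
Indeed, two antipodal points form a rule of degree one. The nodes of any rule of degree one are linearly dependent, so if there are at most $d$ of them, they lie in a hyperplane $\{\omega\cdot x=0\}$ with $|\omega|=1$. The harmonic polynomial $|x|^2-d(\omega\cdot x)^2$ then excludes degree two. Thus in dimension ten, which is also tested in \cite{HJZ24}, nine surplus sources give the same exponent as one. For large $k$, Theorem \ref{thm:main} shows that $\kappa_{10}(k)$ has order $k^{1/5}$.

\begin{example}
Let $\widehat M\ge M+2$, and allow intensities of both signs.
\end{example}
Adding $b\delta_x-b\delta_{x'}$ to $F^*$, with $x$ away from the exact sources and $x'\to x$, makes the loss tend to zero while $d_H$ stays bounded below. So positivity cannot be dropped from Theorem \ref{thm:stab}.

\section{Conclusions}\label{sec:concl}
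We have identified the optimal H\"older exponent for positive point sources when their number is overestimated. It is governed by discrete mean value rules with free nodes. In even dimensions the smallest such rules have order $t^{d/2}$ nodes, so the worst exponent for clusters of size $k$ has order $k^{-2/d}$. Merging the clusters restores Lipschitz stability.

Several questions remain. The main one is the order of $N_d(t)$ for odd $d$. For $d=3$ our bounds on $N_3(t)$ are only the elementary orders $t$ and $t^2$, although Proposition \ref{prop:weights} settles the order of the exponent when $k\ge B/b$. Further, the constants in Theorem \ref{thm:stab} come from compactness, and those in Theorem \ref{thm:test} grow quickly with $m$. Finally, Proposition \ref{prop:upper} uses the symmetry of the Laplacian, and a generic variable coefficient may lead to a different exponent.

\appendix
\section{Technical lemmas}\label{app:tech}

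\begin{proof}[Proof of Lemma \ref{lem:trace}]
The closure of $\pi(W_\infty)$ is a cone of dimension at most $m-l$, so the generic $l$-dimensional subspace $\{y'=0\}$ meets it only at $0$. Write $\pi=(\pi',\pi'')$. Then $W_\infty\cap\ker\pi'=\{0\}$, and hence $|\xi|\le C(1+|\pi'\xi|)$ on $W$. Thus $\pi':W\to\CC^{m-l}$ is a finite branched covering. Let $e(\xi)\ge1$ be its local degree. For any polynomial $\psi$, the trace $\sum_{\pi'\xi=y'}e(\xi)\psi(\xi)$ is continuous in $y'$ and holomorphic off the branch locus, hence entire. It is $O(|y'|^{\deg\psi})$ at infinity, so it is a polynomial of degree at most $\deg\psi$.

Define the $l\times l$ matrix
\[
\mathsf B(y',y'',\eta)=\int_0^1\frac{\partial\q}{\partial y''}\big(y',\eta+\tau(y''-\eta)\big)\dd\tau.
\]
Its entries are polynomials of degree less than $n$, and $\q(y',y'')-\q(y',\eta)=\mathsf B\,(y''-\eta)$. If $\q$ vanishes at both points, then $\det\mathsf B=0$ for $\eta\ne y''$, and $\det\mathsf B=J(y)$ for $\eta=y''$. Therefore
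\[
\mathsf T\phi(y)=\sum_{\xi\in W,\ \pi'\xi=y'}e(\xi)\phi(\xi)\det\mathsf B(y',y'',\pi''\xi)
\]
has the required values. Expanding the determinant in monomials of $y$ and using the bound on traces shows that $\mathsf T\phi$ is a polynomial of degree at most $\deg\phi+l(n-1)$.
\end{proof}

Next we recall two standard facts about multiplier ideals. Part (i) is Nadel's vanishing theorem on $\mathbb P^m$ combined with Castelnuovo--Mumford regularity \cite[Sections 1.8, 9.3 and 9.4]{Laz04}. Part (ii) is the local Ohsawa--Takegoshi extension theorem \cite{OT87}; see also \cite[Section 9.5]{Laz04}.

\begin{lemma}\label{lem:mult}
Let $\mathbf p$ be a nonzero vector of polynomials of degree at most $N$ on $\CC^m$, and let $\lambda>0$ be rational. Let $\mathcal J_y$ be the ideal of holomorphic germs $\phi$ at $y$ for which $|\phi|^2|\mathbf p|^{-2\lambda}$ is integrable near $y$.
\begin{enumerate}
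\item[{\rm(i)}] The polynomials of degree at most $\lambda N$ that belong to $\mathcal J_y$ for all $y$ generate every $\mathcal J_y$.
\item[{\rm(ii)}] Let $\Sigma\ni y$ be an affine subspace on which $\mathbf p\not\equiv0$. Every holomorphic germ $\phi$ on $\Sigma$ for which $|\phi|^2|\mathbf p|^{-2\lambda}$ is integrable on $\Sigma$ near $y$ is the restriction of an element of $\mathcal J_y$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dense}]
Consider the polynomials of degree at most $n$ that vanish on $Y$, and let $l(n)$ be the largest rank of their differentials at a point of $Y$. Let $n_0$ be the least degree of a nonzero polynomial vanishing on $Y$. Counting dimensions gives $n_0^m\le m!\,|Y|$. Some partial derivative of that polynomial is nonzero, and by minimality it does not vanish on all of $Y$. So $l(n_0)\ge1$.

Put $\Gamma=m(s+m+1)$. Since $l(\cdot)$ is nondecreasing and at most $m$, there is an $n=\Gamma^in_0$ with $0\le i<m$ and $l(n)=l(\Gamma n)=:l$. Choose $\q$ and $y_0$ that realize $l(n)$. Vanishing on $Y$ is a linear condition over $K$, so $\q$ can be taken over $K$. Let $r=m-l$. If $r=0$, then $Z=\{y_0\}$ and there is nothing to prove. Let $r\ge1$, and suppose that a polynomial $p$ of degree at most $sn$ vanishes on $Y\cap Z$ but not on $Z$. We shall show that $l(\Gamma n)>l$.

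Apply Lemma \ref{lem:trace} with $\pi={\rm id}$, $W=Z$ and $J(y_0)\ne0$, and set $\theta=\mathsf T1$. Then $\deg\theta\le mn$, and
\[
Y':=\{y\in Y:\theta(y)\ne0\}=\{y\in Y\cap Z:J(y)\ne0\}\ni y_0.
\]
Near each point of $Y'$, the functions $(y',\q)$ are holomorphic coordinates and $Z=\{\q=0\}$. There we write $p_0(y')$ for $p|_Z$. Let $\alpha\in[1,\infty)$ be the least vanishing order of $p|_Z$ at a point of $Y'$, attained at $y_*$. After an affine change of $y'$, we have $y_*'=0$, and $p$ has order exactly $\alpha$ at $y_*$ along the curve $Z\cap\Sigma$, where $\Sigma=\{y_2'=\cdots=y_r'=0\}$.

The order $\alpha$ may be large, so we first replace $p$ by a polynomial of bounded order. Use Lemma \ref{lem:mult} with $\mathbf p=(\q,p)$, $N=sn$ and $\lambda=l+r/\alpha\le m$. Near $\zeta\in Y'$, $|\mathbf p|^2$ is comparable to $|\q|^2+|p_0(y')|^2$. For fixed small $\tau$ and $y'$ near $\zeta'$, integration over $\q\in\CC^l$ gives
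\begin{equation}\label{eqn:fiber}
\int_{|\q|<\tau}\big(|\q|^2+|p_0(y')|^2\big)^{-\lambda}\dd\q\asymp|p_0(y')|^{-2r/\alpha}.
\end{equation}
If $\phi\in\mathcal J_\zeta$, then \eqref{eqn:fiber} and the sub-mean value inequality in $\q$ show that $|\phi|^2|p_0|^{-2r/\alpha}$ is integrable on $Z$ near $\zeta$. But $|p_0|^{-2r/\alpha}\ge C^{-1}|y'-\zeta'|^{-2r}$, which is not locally integrable on $\CC^r$. Hence $\phi(\zeta)=0$. On the other hand, \eqref{eqn:fiber} shows that the germ $(y_1')^r$ on $\Sigma$ satisfies the hypothesis of Lemma \ref{lem:mult}(ii) at $y_*$. By both parts of that lemma, there is a polynomial $\phi$ of degree at most $msn$ that vanishes on $Y'$ and has order at most $r$ at $y_*$ along $Z\cap\Sigma$.

Finally, consider the polynomial vector field
\[
\mathsf V\psi=\det\frac{\partial(\psi,\q)}{\partial(y_1',y'')}.
\]
It raises degrees by at most $mn$, and equals $J\,\partial/\partial y_1'$ in the coordinates $(y',\q)$. So $\mathsf V^j\phi(y_*)\ne0$ for some $j\le r$. Let $j$ be the least index for which $\mathsf V^j\phi$ does not vanish on all of $Y'$. Then $1\le j\le r$. The polynomial $\psi=\theta\,\mathsf V^{j-1}\phi$ vanishes on $Y$ and has degree at most $mn+msn+m^2n=\Gamma n$. At some point of $Y'$ we have $\mathsf V\psi=\theta\,\mathsf V^j\phi\ne0$, so $\dd\psi,\dd q_1,\ldots,\dd q_l$ are independent there. Thus $l(\Gamma n)>l$, a contradiction.
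\end{proof}

\end{document}
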